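\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Stable Laws for Random Partial Sphere Coverings]{Stable Limit Laws and Condensation for Random Partial Sphere Coverings in High Dimensions}
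\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60D05; Secondary: 60F05, 60G70, 82B44}
\keywords{Condensation, high-dimensional probability, Poisson--Dirichlet distribution, random covering, stable law, stochastic geometry}

\begin{abstract}
We study the volume left uncovered by $N$ independent uniform caps of measure $p$ on $\Sp$, as $d\to\infty$ and the density $Np$ increases from $1$ to the covering threshold. For $d\le c_0\log(1/p)$, with $c_0>0$ an absolute constant, we find the density at which the Central Limit Theorem breaks down. Below it the fluctuations are Gaussian. Between it and the covering threshold they are $\alpha$-stable, and every $\alpha\in(0,2)$ occurs at an explicit density. At $\alpha=1$ the uncovered set condenses: for $\alpha<1$ its volume is carried by a few small clusters, whose shares follow the Poisson--Dirichlet law. The condensation result holds for all cap radii bounded away from $\pi/2$ from below.
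\end{abstract}

\maketitle

\section{Introduction and main results}

If random caps are added to the sphere one after another, how long do the fluctuations of the covered volume remain Gaussian, and what replaces the Gaussian law before the sphere is covered? For $N$ caps of measure $1/N$, Hoehner and Th\"ale \cite{HT} proved a Central Limit Theorem in dimensions up to a small multiple of $\log N$. Following \cite{HK}, they view the model as a geometric balls-into-bins problem. For balls and bins the later evolution is classical: the number of empty bins stays Gaussian until boundedly many are left, and then becomes Poisson \cite{KSC}. The classical limit laws for the uncovered volume in fixed dimension are likewise Gaussian or compound Poisson \cite{Hall}. We show that in growing dimension there is a further phase, in which all stable indices appear.

Put $n:=d-1$, let $\sigma$ be the uniform probability measure on $\Sp$, and let $B(x,t)$ be the closed cap with center $x$ and geodesic radius $t$. For a radius $\theta<\pi/2$ and independent points $X_1,X_2,\ldots$ with law $\sigma$, define
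\[
\cU_N:=\Sp\setminus\bigcup_{i=1}^NB(X_i,\theta),\qquad U_N:=\sigma(\cU_N),\qquad p:=\sigma(B(x,\theta)),\qquad\lambda:=Np.
\]
Both $\theta$ and $N$ may depend on $d$. The model of \cite{HT} has density $\lambda=1$. We parametrize the density by a number $\xi_d$, which decreases as caps are added:
\begin{equation}\label{eq:param}
\lambda=n\,(T+\log T-\xi_d),\qquad T:=\log\big(\sqrt{2\pi en}\,\cot\theta\big).
\end{equation}
Let $\Phi$ be the standard normal distribution function. For $m>0$ put
\[
\kappa_m:=\frac1{m-1}\int_\R z\,d\big(\Phi(z)^m\big),\qquad
\Lambda(m):=(m-1)\log\frac{\sqrt{2\pi/e}}{\kappa_m}+\frac12\log m,
\]
where $\kappa_1=-\int_\R\Phi\log\Phi$ by continuity. For $\alpha>0$ put
\[
\Xi(\alpha):=\alpha\Lambda'(\alpha)-\Lambda(\alpha),\qquad I_\alpha:=(\alpha-1)\Lambda'(\alpha)-\Lambda(\alpha).
\]
We will see that $I_\alpha>0$ for $\alpha\ne1$, and that $\Xi$ increases strictly to infinity, with
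\[
\Xi(0+)=\log2-\tfrac12\approx0.19,\qquad\Xi(1)=\log\big(\sqrt{2\pi}/\kappa_1\big)\approx1.02,\qquad\Xi(2)\approx1.84.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $d\to\infty$, with $d\le c_0\log(1/p)$, $\lambda\ge1$ and $\xi_d\to\xi\in[-\infty,\infty]$.
\begin{enumerate}[\rm(a)]
\item If $\xi>\Xi(2)$, then $(U_N-\E[U_N])/\sqrt{\var(U_N)}\tod\mathcal N(0,1)$.
\item If $\xi=\Xi(\alpha)$ with $0<\alpha<2$, then there are numbers $a_d=e^{-\lambda-nI_\alpha+o(n)}$ and $b_d$ such that
\[
\frac{U_N-b_d}{a_d}\tod S_\alpha,
\]
where $S_\alpha$ is $\alpha$-stable with L\'evy measure $\alpha t^{-\alpha-1}dt$ on $(0,\infty)$. One may take $b_d=\E[U_N]$ if $\alpha>1$, and $b_d=0$ if $\alpha<1$.
\item If $\xi<\Xi(0+)$, then $\PP(U_N=0)\to1$.
\end{enumerate}
\end{theorem}

The second theorem describes the geometry behind (b), and does not require small caps. Call two uncovered points equivalent if they are joined by a chain of uncovered points with steps of length at most $n^{-1/2}$. We call the equivalence classes \emph{holes}, and list them as $H_1,H_2,\ldots$ in order of decreasing volume. The Poisson--Dirichlet law $\mathrm{PD}(\alpha,0)$, $0<\alpha<1$, is the law of the ranked points of a Poisson process with intensity $\alpha t^{-\alpha-1}dt$, divided by their sum \cite{PY}.

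\begin{theorem}\label{thm:holes}
Fix $\theta_0<\pi/2$ and $\alpha\in(0,\infty)$. Let $d\to\infty$, with $\theta\le\theta_0$ and $\xi_d\to\Xi(\alpha)$.
\begin{enumerate}[\rm(a)]
\item With probability tending to one, all holes have diameter $o(n^{-1/2})$, and distinct holes are at distance at least $1/\log n$.
\item For suitable $a_d=e^{-\lambda-nI_\alpha+o(n)}$, the points $\sigma(H_j)/a_d$ converge in distribution, as a point process on $(0,\infty]$, to a Poisson process with intensity $\alpha t^{-\alpha-1}dt$.
\item If $\alpha>1$, then $U_N/\E[U_N]\to1$ and $\sigma(H_1)/U_N\to0$ in probability.
\item If $\alpha<1$, then $\frac1n\log(U_N/\E[U_N])\to-I_\alpha<0$ in probability, and
\[
\Big(\frac{\sigma(H_1)}{U_N},\frac{\sigma(H_2)}{U_N},\ldots\Big)\tod\mathrm{PD}(\alpha,0).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:main}{\rm(b)} only uses $d\le\log(1/p)$. For {\rm(b)} with $\alpha\le1$, and for {\rm(c)}, it only uses $\theta\le\theta_0$. We do not treat the boundary values $\xi=\Xi(2)$ and $\xi=\Xi(0+)$ in Theorem~\ref{thm:main}, and we do not claim that holes are connected.
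\end{remark}

These results relate to three lines of earlier work. The first concerns complete coverage. Janson \cite{Janson} determined the covering threshold in fixed dimension. Bounds valid in every dimension are given in \cite{BCL}, and the leading term $\frac12n\log n$ for random coverings of $\R^n$ is studied in \cite{BGLPS}. Part (c) of Theorem~\ref{thm:main} is a first moment estimate in this tradition. We include it to show that the stable phase lasts until coverage.

Second, the passage from Gaussian to stable limits is known for the Random Energy Model \cite{BKL} and for sums of independent random exponentials \cite{BBM}. There the independence and the law of the summands are part of the model. Here the summands are the volumes of nonconvex random sets of growing dimension, and both properties have to be derived.

Third, $\cU_N$ is the free space of the random Lorentz gas on the sphere, or equivalently the solution set of a spherical perceptron with negative margin \cite{Biroli}. Theorem~\ref{thm:holes} establishes for this model an ideal glass (Kauzmann) transition, of the kind that the replica method predicts for hard spheres \cite{PZ} and for random constraint satisfaction problems \cite{Krz}. For $\alpha<1$, two independent uniform uncovered points lie in the same hole with probability tending to $1-\alpha$. For $\alpha>1$ this probability tends to zero. The rigorous results on perceptron free energies in \cite{Tal,OAI} concern $N$ proportional to $d$, whereas here $N$ is at least exponential in $d$.

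As in fixed dimension \cite{Hall}, we compare holes with cells of a Poisson hyperplane tessellation. Integer moments of the volume of its zero cell were estimated in \cite{HH}, and real moments of cell volumes appear in replica calculations such as \cite{MO}. We compute the rates we need by a cavity argument in the spirit of \cite{Tal}. In our regime the comparison loses factors $e^{o(n)}$, which is too much for a limit law. The main step, Lemma~\ref{lem:ratio}, upgrades these logarithmic asymptotics to an exact power law for the hole volumes. We then decouple the holes by the characteristic function method of Tikhomirov \cite{Tik}.

\section{Preliminaries}

Throughout, $\theta\le\theta_0<\pi/2$ and $d$ is large. Constants $c,C>0$ may depend on $\theta_0$ and on other fixed parameters. A quantity, or the probability of an event, is \emph{negligible} if it is $O(e^{-Kn})$ for every $K$. We write $du$ for the uniform probability measure on directions, and $u_1$ for a coordinate of a uniform unit vector in $\R^n$.

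We mostly work with a Poisson process $\cX$ of centers with intensity $N\sigma$, where $N$ need not be an integer. Its uncovered set is $\cU$, and $U:=\sigma(\cU)$. We denote by $\PP^y$ the law conditioned on $y\in\cU$, which amounts to deleting the centers in $B(y,\theta)$. The Mecke formula and its consequence for derivatives in the intensity \cite{LP} are used freely. We also need the following results.

\begin{prop}\cite[Theorem 2.7]{CS}\label{prop:CS}
Let $Y_1,\ldots,Y_k$ be centered random variables with a dependency graph of maximal degree at most $D\ge1$, and let their sum have variance one. Then its Kolmogorov distance from $\mathcal N(0,1)$ is at most $75D^{10}k\max_j\E|Y_j|^3$.
\end{prop}

A standard Gaussian vector conditioned on a convex set satisfies the Poincar\'e inequality with constant $1$, and its centered one-dimensional marginals exceed $h>0$ with probability at most $e^{-h^2/2}$. Every log-concave random vector satisfies $\E|X|\ge c(\E|X|^2)^{1/2}$ by Borell's lemma. See \cite{Ledoux} for these facts.

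Let $(h_i,u_i)$ be a Poisson process on $(0,\infty)\times\mathbb S^{n-1}$ with intensity $n\,dh\,du$. The hyperplanes $\ip{u_i}x=h_i$ form a stationary tessellation $\mathcal T$ of $\R^n$, with zero cell
\[
Z:=\{x:\ip{u_i}x\le h_i\text{ for all }i\}.
\]
Its diameter has all moments, $\E[\vol(Z)^{-1}]<\infty$, and given $Z$ up to translation, the origin is uniform in $Z$; see \cite{HS}.

We next fix the scales of the problem. With $|\Sp|$ the surface area, put
\[
\eps:=\frac n\lambda,\qquad\ell:=\frac{\tan\theta}\lambda,\qquad v:=\frac{\ell^n}{|\Sp|}.
\]
By Stirling's formula,
\begin{equation}\label{eq:v}
(e^\lambda v)^{1/n}=(1+o(1))\,\eps\,e^{1/\eps-T}.
\end{equation}
We speak of the \emph{critical window} if $\xi_d\to\xi\in\R$. There $e^{-\lambda}=ve^{n\xi+o(n)}$ and $\eps=O(1/\log n)$. Since $p\le\sin^n\theta$, we have $\lambda e^{\sqrt n}=p^{-o(1)}$ whenever $\lambda\ge1$ and $\xi_d$ is bounded below.

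The \emph{height} of the cap $B(X,\theta)$ seen from $y$ is $h_X(y):=(\dist(y,X)-\theta)/\ell$, and its \emph{direction} is the unit tangent vector $u$ at $y$ pointing to $X$. These pairs form a Poisson process with intensity $n\varrho(h)\,dh\,du$, where
\begin{equation}\label{eq:rho}
\varrho(h)=\varrho_0\Big(\frac{\sin(\theta+\ell h)}{\sin\theta}\Big)^{n-1}\le2e^{\eps|h|},\qquad
1\le\varrho_0=\frac{\sin^n\theta}{n\cos\theta\int_0^\theta\sin^{n-1}t\,dt}\to1.
\end{equation}

Let $g:=\sigma(B(y,\theta)\cap B(z,\theta))/p$, a function of $t=\dist(y,z)$. This intersection has twice the measure of the part of $B(y,\theta)$ that is nearer to $z$ than to $y$. Hence, with $t=s\sqrt n\ell$,
\begin{equation}\label{eq:g}
g\le\PP\big(|u_1|\ge\tfrac t2\cot\theta\big)\le e^{-c\eps s}.
\end{equation}
If $\eps\le1$, it follows that
\begin{equation}\label{eq:g2}
\lambda(1-g)\ge cn\sqrt s\quad(1\le s\le2\eps^{-2}),\qquad\lambda g\le Cn\quad(s\ge\eps^{-2}).
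\end{equation}
Moreover, $\sigma(B(y,\sqrt n\ell))\ge v$ and $\sigma(B(y,s\sqrt n\ell))\le(Cs)^nv$. Thus, for $\eps\le1$ and all $s,t\ge0$,
\begin{equation}\label{eq:pair}
\int_{s\sqrt n\ell\le\dist(y,z)\le t}e^{-\lambda(1-g)}\,\sigma(dz)\le C^n\Big(ve^{-cn\sqrt s}+e^{-\lambda}\sigma(B(y,t))\Big).
\end{equation}

Finally, suppose that $\eps=O(1/\log n)$. Take any $R$ of order $(\log n)^{1/4}$, and put
\[
r:=R\sqrt n\ell=o(\theta/\sqrt n),\qquad r_0:=1/\log n,\qquad V=V(y):=\sigma(\cU\cap B(y,r)).
\]
In the coordinates $z=\exp_y(\ell x)$ on $B(y,r)$, the density of $\sigma$ lies between $(1-o(1))v$ and $v$. For a cap with height $h\in[0,R\sqrt n]$ and direction $u$, the Hessian of $\dist(\cdot,X)$ on $B(y,r)$ lies between $0$ and $C\cot\theta$. Therefore
\begin{equation}\label{eq:taylor}
0\le h_X(z)-h+\ip ux\le C\eps R^2=o(1),\qquad z\in B(y,r).
\end{equation}
Caps of larger height miss $B(y,r)$.

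\section{The sizes of the holes}

In this section $\eps=O(1/\log n)$. We first show that holes are small and isolated. Let $G_D$ be the event that $\cU\cap B(y,3r)\subset B(y,D\sqrt n\ell)$. Let $\mathcal B$ be the event that two points of $\cU$ have distance in $[r,r_0]$. Outside $\mathcal B$, the hole of a point $y\in\cU$ is $\cU\cap B(y,r)$.

\begin{lemma}\label{lem:isolation}
{\rm(i)} We have $\E^y[v/V]\le C^n$. For each fixed $D\ge4$, both $\PP^y(G_D^c)$ and $\PP(\diam Z>D\sqrt n)$ are at most $C^ne^{-cn\sqrt D}$, with $c,C$ independent of $D$.

{\rm(ii)} In the critical window, $\PP(\mathcal B)$, $\PP^y(\mathcal B)$ and $\PP(\cU\cap B(y,r_0)\ne\varnothing)$ are negligible.
\end{lemma}

\begin{proof}
Put $w(h):=\exp(15e^{-h}-e^{-2h})$ and $W(z):=\prod_{X\in\cX}w(h_X(z))$. We claim that
\begin{equation}\label{eq:W}
\int_{B(y',\sqrt n\ell)}W\,d\sigma\ge v\qquad\text{for every }y'\in\cU.
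\end{equation}
Let $z$ be uniform in this cap. If $h_X(y')\ge\sqrt n$, then $h_X(z)\ge0$, so $\log w(h_X(z))\ge0$. Otherwise, by \eqref{eq:taylor}, the increment $\zeta=h_X(z)-h_X(y')$ satisfies $\E_ze^{-\zeta}\ge\frac12$ and $\E_ze^{-2\zeta}\le e^2$. As $h_X(y')>0$, this gives $\E_z\log w(h_X(z))\ge0$. Jensen's inequality now proves \eqref{eq:W}.

Since $w(h)\le\one\{h>0\}+Ce^{-|h|}$, the Poisson generating functional and \eqref{eq:rho} give
\[
\E W(z)\le C^ne^{-\lambda},\qquad\E^yW(z)\le C^ne^{-\lambda(1-g)},\qquad\E[W(y)W(z)]\le C^ne^{-\lambda(2-g)}.
\]
The integral $\int_\cU V^{-1}d\sigma$ is at most the size of a maximal $r/2$-separated subset of $\cU$, which is at most $v^{-1}\int W\,d\sigma$ by \eqref{eq:W}. Taking expectations bounds $\E^y[v/V]$.

On $G_D^c$, the integral of $W$ over $(D-1)\sqrt n\ell\le\dist(y,z)\le4r$ is at least $v$. Markov's inequality and \eqref{eq:pair} bound $\PP^y(G_D^c)$, because $e^{-\lambda}(CR)^n$ is negligible. The same proof applies to $Z$, with $W(x)=\prod_iw(h_i-\ip{u_i}x)$ and $\E W(x)\le C^ne^{-c\sqrt n|x|}$.

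On $\mathcal B$, the integral of $W(z)W(z')$ over pairs at distance in $[r/2,2r_0]$ is at least $v^2$. In the critical window, \eqref{eq:pair} therefore gives $\PP(\mathcal B)\le C^n(e^{-cn\sqrt R}+r_0^n)$. Likewise $\PP(\cU\cap B(y,r_0)\ne\varnothing)\le(Cr_0)^n$. Finally, $\PP^y(\mathcal B)=e^\lambda\E[U\one_{\mathcal B}]$ and $\E[U^2]\le C^ne^{-2\lambda}$ by \eqref{eq:pair}, so the Cauchy--Schwarz inequality applies.
\end{proof}

The next lemma controls the effect of caps of large height, even on negative moments.

\begin{lemma}\label{lem:remote}
Fix $D$ and $b\in(0,1)$. Let $\mu$ be the normalized volume on a set $H\subset\Sp$ of diameter at most $2D\sqrt n\ell$. For $y\in H$, let $q(y)$ be the $\mu$-measure left uncovered by a family of caps with independent uniform directions seen from $y$.
\begin{enumerate}[\rm(i)]
\item For one cap of height $h\ge0$, we have $\int\E[q(y)^{-b}]\,\mu(dy)\le1+Ce^{-ch^2}$.
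\item If the heights form a Poisson process on $(M,\infty)$, $M\ge1$, with intensity at most $2ne^h$, then with $\eta_M:=Ce^{-cM^2}$,
\[
\E[q(y)]\ge e^{-n\eta_M}\qquad\text{and}\qquad\int\E[q(y)^{-b}]\,\mu(dy)\le e^{n\eta_M}.
\]
\end{enumerate}
The same holds for $H\subset\R^n$ of diameter at most $2D\sqrt n$ and half-spaces $\{\ip u{x-y}\ge h\}$.
\end{lemma}

\begin{proof}
Consider first half-spaces in $\R^n$ or $\R^d$, and any probability measure $\mu$ that vanishes on hyperplanes and whose support has diameter at most $2D\sqrt n$. Place the origin in the support. For $x$ in the support and $t\ge0$ we have $\PP(\ip ux\ge t)\le e^{-ct^2}$. Taking $y$ as origin, this gives the bound on $\E[q(y)]$.

Given heights $h_i\ge1/2$, use the same directions for all $y$, and partition space into the cells
\[
Q_{\mathbf k}:=\{x:|\ip{u_i}x-k_ih_i|<h_i/2\text{ for all }i\},\qquad k_i\in\mathbb Z.
\]
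Only finitely many $i$ matter. If $y\in Q_{\mathbf k}$, then $q(y)\ge\mu(Q_{\mathbf k})$. Also $\E\mu(Q_{\mathbf k})\le\prod_ie^{-ck_i^2h_i^2}$. By Jensen's inequality,
\[
\E\int q^{-b}\,d\mu\le\sum_{\mathbf k}\big(\E\mu(Q_{\mathbf k})\big)^{1-b}\le\prod_i\big(1+Ce^{-ch_i^2}\big).
\]
This proves (i) for $h\ge1/2$, and (ii) after averaging over the heights. For one half-space with $h=0$, the variable $q(y)$ is uniform on $[0,1]$ under $\mu$. By monotonicity this gives (i) for $h<1/2$.

On the sphere, \eqref{eq:taylor} shows that the cap $(h,u)$ meets $H$ only where $\ip uz\ge\frac34\ell h$. Realize $u$ as the normalized projection onto $y^\perp$ of a uniform $\omega\in\Sp$. The event $-\frac12\le\ip\omega y\le0$ is independent of $u$ and has probability at least $1/3$. On this event, $\ip uz\ge\frac34\ell h$ implies $\ip\omega{z-y}\ge\frac12\ell h$. So the Poisson caps are dominated by half-spaces in $\R^d$ with half the heights and three times the intensity. For one cap, $\E[q(y)^{-b}-1]$ is at most three times its value for such a half-space. The Euclidean case, applied to $H/\ell$, completes the proof.
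\end{proof}

We now compute the moments in the flat model.

\begin{lemma}\label{lem:flat}
For every $m>0$, we have $\frac1n\log\E[\vol(Z)^{m-1}]\to\Lambda(m)$.
\end{lemma}

\begin{proof}
Assume $m\ne1$. Let $\nu$ be the standard Gaussian measure on $\R^n$, with density $\varphi$. For a cell $K$, let $\bar x$ be the mean of $\nu(\cdot\,|K)$, let $X,X'$ be independent centered samples from this measure, and put $s^2:=\E|X|^2/n$. By the Poincar\'e inequality,
\begin{equation}\label{eq:poincare}
s\le1,\qquad\var(|X|^2)\le4n,\qquad\E\ip X{X'}^2\le n.
\end{equation}
For $\gamma>0$ and a function $\chi$ of the cell, put
\[
\Sigma_\chi(\gamma):=\E\sum_{K\in\mathcal T/\gamma}\nu(K)^m\chi(K),\qquad\langle\chi\rangle:=\Sigma_\chi(\gamma)/\Sigma_1(\gamma).
\]
We compute $\gamma\Sigma_\chi'$ in two ways, for $\chi=1$ and $\chi=s^2$. All sums converge absolutely, locally uniformly in the parameters, since $\nu$ has Gaussian tails and the number of cells meeting a unit cube has finite mean.

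\emph{Adding a hyperplane.} The hyperplanes of $\mathcal T/\gamma$ have intensity $\frac12\gamma n\,dh\,du$, $h\in\R$. The hyperplane $\ip u{x-\bar x}=h$ splits $K$ into parts $K^\pm$ with relative Gaussian masses $q$ and $1-q$. Thus
\[
\Sigma_\chi'=\frac n2\,\E\sum_K\nu(K)^m\iint\big[q^m\chi(K^+)+(1-q)^m\chi(K^-)-\chi(K)\big]\,dh\,du.
\]
We have $\min(q,1-q)\le e^{-h^2/2}$. The Poincar\'e and Cauchy--Schwarz inequalities give $|s^2(K^+)-s^2(K)|\le3\min\{1,\sqrt{(1-q)/(nq)}\}$, and similarly for $K^-$. Hence
\begin{equation}\label{eq:cut}
\frac{\Sigma_\chi'}{\Sigma_1}=-(m-1)n\big(\langle\chi J\rangle+o(1)\big),\qquad J(K):=\iint\frac{1-q^m-(1-q)^m}{2(m-1)}\,dh\,du,
\end{equation}
without error term if $\chi=1$. Uniformly in $K$,
\begin{equation}\label{eq:J}
cs\le J\le C,\qquad J=\kappa_ms+o(1).
\end{equation}
Indeed, the upper bound follows from the Gaussian tails. The integrand of $J$ is at least $cq(1-q)$, and $\int q(1-q)\,dh=\frac12\E|\ip u{X-X'}|$, so Borell's lemma gives the lower bound. By \eqref{eq:poincare}, the variables $\ip uX$ and $\ip u{X'}$ are asymptotically independent $\mathcal N(0,s^2)$. As in \cite{DF}, the conditional law of $\ip uX$ given $u$ is therefore weakly close to $\mathcal N(0,s^2)$ in probability. Dominated convergence and $\int(\one\{z>0\}-\Phi(z)^m)\,dz=(m-1)\kappa_m$ give the last assertion.

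\emph{Scaling and translation.} For a function $F$ of cells, let $\mathcal DF(K):=\frac d{dt}F(e^{-t}K)|_{t=0}$, and let $\nabla F$ and $\Delta F$ denote derivatives of $x\mapsto F(K-x)$ at $0$. The operator $\gamma\,d/d\gamma$ acts on $\E\sum_KF(K)$ as $\mathcal D$, while $\E\sum_K\Delta F(K)=0$ by stationarity. We have
\[
\mathcal D\nu=\Delta\nu=(|\bar x|^2+ns^2-n)\nu,\qquad\nabla\nu=\bar x\,\nu,
\]
and so $(\mathcal D-\Delta/m)\nu^m=(m-1)n(s^2-1)\nu^m$. Moreover,
\[
\mathcal Ds^2=-2s^2+\tfrac1n\var(|X|^2)+2\ip{\bar x}{\nabla s^2},\qquad\Delta s^2=\tfrac1n\big(\var(|X|^2)-2\E\ip X{X'}^2\big).
\]
The terms $\ip{\bar x}{\nabla s^2}$ cancel in $(\mathcal D-\Delta/m)(\nu^ms^2)$. By \eqref{eq:poincare} we obtain
\begin{equation}\label{eq:scale}
\gamma\Sigma_\chi'/\Sigma_1=(m-1)n\langle\chi(s^2-1)\rangle+O(1),
\end{equation}
again without error term if $\chi=1$.

\emph{Comparison.} By \eqref{eq:cut}--\eqref{eq:scale}, $\langle\chi(s^2+\gamma\kappa_ms-1)\rangle\to0$ for both choices of $\chi$ and every fixed $\gamma$. Let $s_\gamma$ be the positive root of $s^2+\gamma\kappa_ms=1$. Then
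\[
\big\langle(s^2-s_\gamma^2)^2\big\rangle\le\big\langle(s^2-s_\gamma^2)(s^2+\gamma\kappa_ms-1)\big\rangle\to0.
\]
The exact identity $\langle1-s^2\rangle=\gamma\langle J\rangle$ also gives $\langle1-s^2\rangle\le C\gamma$ and $\langle s^2\rangle\le C/\gamma$, uniformly in $n$.

For fixed $n$ we have $\Sigma_1(0+)=1$ and $\Sigma_1(\gamma)=\E[\vol(Z/\gamma)^{-1}\int\nu(x+Z/\gamma)^m\,dx]$. Hence $\gamma^{n(m-1)}\Sigma_1(\gamma)\to\E[\vol(Z)^{m-1}]\int\varphi^m$ as $\gamma\to\infty$; a multiple of $\vol(Z)^{m-1}(1+\diam Z)^n$ is an integrable majorant. Integrating \eqref{eq:scale} therefore yields
\[
\frac1n\log\Big(\E[\vol(Z)^{m-1}]\int\varphi^m\Big)=(m-1)\int_0^\infty\big(\langle s^2\rangle-\one\{\gamma\le1\}\big)\frac{d\gamma}\gamma.
\]
As $n\to\infty$, dominated convergence replaces $\langle s^2\rangle$ by $s_\gamma^2$. The substitution $\gamma=(1-s^2)/(\kappa_ms)$ evaluates the resulting integral as $-\frac12-\log\kappa_m$. Since $\int\varphi^m=(2\pi)^{-n(m-1)/2}m^{-n/2}$, the lemma follows.
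\end{proof}

The function $\Lambda$ is analytic, convex by Lemma~\ref{lem:flat}, and superlinear. So it is strictly convex, with $\Lambda(1)=0$. Since $\kappa_m\sim\sqrt{\pi/(2m)}$ as $m\to0$, we have $\Lambda(0+)=\frac12-\log2$. This gives the properties of $\Xi$ and $I_\alpha$ stated in the introduction. The function $I$ defined by $I(\Lambda'(\alpha))=I_\alpha$ is the Legendre transform of $\Lambda(1+\cdot)$, and $I'(\Lambda'(\alpha))=\alpha-1$. From $\kappa_2=1/\sqrt\pi$ and $\kappa_3=3/(4\sqrt\pi)$ we get
\begin{equation}\label{eq:Ibound}
I_\alpha\le I_2\le\Lambda(3)-2\Lambda(2)=\tfrac12\log\tfrac{64}{27}<\tfrac12\qquad(1\le\alpha\le2).
\end{equation}

In the next step, we transfer the moments to the sphere.

\begin{lemma}\label{lem:moments}
For every $m>0$, we have $\frac1n\log\E^y[(V/v)^{m-1}]\to\Lambda(m)$.
\end{lemma}

\begin{proof}
By \eqref{eq:rho} and \eqref{eq:taylor}, there is a coupling with $V/v\le\vol(Z^\delta)$, where $\delta=o(1)$ and $Z^\delta:=\{x:\ip{u_i}x\le h_i+\delta\text{ for all }i\}$. The set $Z^\delta$ has the law of $Z$ conditioned on an event of probability $e^{-\delta n}$. This gives the upper bound for $m>1$.

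Let $m<1$, and let $P$ be the surface area of $Z$ divided by its volume. By the Brunn--Minkowski inequality, $\vol(Z^\delta)\le\vol(Z)e^{\delta P}$. Write $Z_{h,u}:=Z\cap\{\ip ux\le h\}$. The Mecke formula gives
\[
\E[\vol(Z)^{m-1}P]=n\iint\E\big[\vol(Z_{h,u})^{m-2}\,\partial_h\vol(Z_{h,u})\big]\,dh\,du=\frac nm\,\E[\vol(Z)^{m-1}],
\]
because $\vol(Z_{0,u})/\vol(Z)$ is uniform on $[0,1]$ and independent of $\vol(Z)$. By Jensen's inequality, $\E[\vol(Z^\delta)^{m-1}]\ge e^{-\delta n/m}\E[\vol(Z)^{m-1}]$. This gives the lower bound for $m<1$.

For the other two bounds, fix $\beta>1$, $D$ and $M$. We have $\varrho\le\beta$ on $[0,M]$ and $\varrho(h)\le2e^h$ for $h>M$. By \eqref{eq:taylor}, there is a coupling in which
\[
V/v\ge\tfrac12\,q\,\vol(Z/\beta)\qquad\text{on }G:=\{\diam Z\le D\sqrt n\},
\]
where $q$ is the proportion of $Z/\beta$ left by independent half-spaces as in Lemma~\ref{lem:remote}(ii). For $m>1$ we use $\E[q^{m-1}|Z]\ge\E[q|Z]^m\ge e^{-mn\eta_M}$ on $G$. For large $D$, the event $G^c$ contributes a vanishing fraction of $\E[\vol(Z)^{m-1}]$, by the Cauchy--Schwarz inequality and Lemmas~\ref{lem:isolation} and~\ref{lem:flat}. For $m<1$, the uniformity of the origin in $Z$, Lemma~\ref{lem:remote} and H\"older's inequality give
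\[
\E^y[(V/v)^{m-1}]\le2e^{n\eta_M}\E[\vol(Z/\beta)^{m-1}]+\E^y[v/V]^{1-m}\,\PP(G^c)^m.
\]
For large $D$ the last term is of smaller exponential order, by Lemma~\ref{lem:isolation}. In both cases we let $n\to\infty$, then $M\to\infty$ and $\beta\to1$.
\end{proof}

Lemma~\ref{lem:moments} describes the law of $\log V$ on the scale $n$. We now show that the slope of its rate function also governs this law on the scale $1$. The idea is to express the local slope through the number of nearby caps, and then to determine that number by changing their intensity.

\begin{lemma}\label{lem:ratio}
Fix $k\ge1$, $b\in(0,1)$ and $\alpha$ with $-b<\alpha-1<k$, and put $f_0(t):=(e^{-kt}+e^{bt})^{-1}$. Let $f\in C^1(\R)$ satisfy $cf_0\le f\le Cf_0$ and $-b\le f'/f\le k$. Let $z=\Lambda'(\alpha)$, $a=ve^{nz+o(n)}$ and $L:=\log(V/a)$. Then
\[
\E^yf(L)=e^{-nI(z)+o(n)}\qquad\text{and}\qquad\frac{\E^yf'(L)}{\E^yf(L)}\longrightarrow\alpha-1.
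\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:moments} gives $\E^ye^{(\alpha-1)L}=e^{-nI(z)+o(n)}$. Applied with $m$ near $\alpha$, together with Markov's inequality, it shows that $L/n\to0$ in probability under the law tilted by $e^{(\alpha-1)L}$. As $ce^{-C|t|}\le f(t)e^{(1-\alpha)t}\le C$, the first assertion follows.

Fix $D$ so that the bound in Lemma~\ref{lem:isolation}(i) is at most $e^{-n(I(z)+1)}$. Let $(h_i,u_i)$ be the caps seen from $y$, and let $\partial_iL\ge0$ be the derivative of $L$ in $h_i$. Let $L_{h,u}$ be the value of $L$ after adding the cap $(h,u)$. Only heights in $[0,R\sqrt n]$ matter. There $\varrho$ is increasing and at most $e^{o(n)}$.

\emph{Step 1: caps of a given height.} For integers $0\le j\le R\sqrt n$, the Mecke formula gives
\[
\E^y\Big[f(L)\sum_{j\le h_i<j+1}\partial_iL\Big]\le2ne^{\eps(j+1)}\int\E^y\Big[\int_{L_{j,u}}^Lf(t)\,dt\Big]du.
\]
This remains true with the indicator of $G_D^c$ on both sides, since adding a cap preserves $G_D$. As $f$ is integrable, $G_D^c$ contributes at most $e^{-n/2}\E^yf(L)$ to either side.

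The inner integral is at most $f(L)(q^{-b}-1)/b$, where $q=e^{L_{j,u}-L}$. Let $G'\supset G_D$ be the event that $H=\cU\cap B(y,r)$ has diameter at most $2D\sqrt n\ell$ and distance more than $r$ from $\cU\setminus H$. On $G'$, every point of $H$ sees the same set $H$. By rotation invariance and Fubini's theorem, we may therefore replace $y$ on $G'$ by a uniform point of $H$. Lemma~\ref{lem:remote}(i) then yields
\begin{equation}\label{eq:tail}
\E^y\Big[f(L)\sum_{j\le h_i<j+1}\partial_iL\Big]\le\big(Cne^{-cj^2}+e^{-n/2}\big)\E^yf(L).
\end{equation}

\emph{Step 2: the slope counts nearby caps.} On $G_D$, the boundary of $H$ consists of pieces $F_i$ of the boundaries of the caps $B(X_i,\theta)$. The function $\ip\cdot y$ has spherical Laplacian $-n\ip\cdot y$. By the divergence theorem, with Riemannian measures,
\[
n\int_H\ip xy\,dx=\sum_i\int_{F_i}\frac{\cos\theta\,\ip xy-\ip{X_i}y}{\sin\theta}\,dx=\sum_i\ell\,(h_i+o(1))\,|F_i|,
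\]
where we used $r^2/\sin\theta=o(\ell)$. When $h_i$ increases, $F_i$ recedes with normal speed $(1+o(1))\ell$, so $\partial_iL=(1+o(1))\ell|F_i|/|H|$. With uniform error terms, we obtain
\begin{equation}\label{eq:euler}
\sum_i(h_i+o(1))\,\partial_iL=(1+o(1))\,n\qquad\text{on }G_D.
\end{equation}
Fix a large $M$. Let $N_M$ be the number of caps with $h_i\le M$, and put $A(h):=\int_0^{\min(h,M)}\varrho$. The Mecke formula, integration by parts in $h$, and the Mecke formula again give
\begin{align*}
\E^y[f(L)(N_M-nA(M))]&=n\int\!\!\int_0^M\varrho(h)\,\E^y[f(L_{h,u})-f(L)]\,dh\,du\\
&=-\E^y\Big[f'(L)\sum_i\frac{A(h_i)}{\varrho(h_i)}\,\partial_iL\Big].
\end{align*}
Here $0\le A(h)/\varrho(h)\le h$, and $A(h)/\varrho(h)=h+o(1)$ for $h\le M$. Since $|f'|\le kf$, Step 1 and \eqref{eq:euler} imply, after adjusting the constants in $\eta_M$,
\begin{equation}\label{eq:count}
\frac{\E^y[f(L)(N_M-nA(M))]}{n\,\E^yf(L)}=-\frac{\E^yf'(L)}{\E^yf(L)}+O(\eta_M)+o(1).
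\end{equation}

\emph{Step 3: changing the intensity.} Let $\delta=\pm M^{-2}$. Write $\E_{\rm near}$ for the expectation obtained from $\E^y$ by multiplying the intensity of the caps with $h\le M$ by $e^\delta$. Write $\E_{\rm all}$ when this is done for all caps. Replacing $\lambda$ by $e^\delta\lambda$, with $r$ and $a$ unchanged, replaces $v$ by $e^{-n\delta}v$. So the first assertion gives $\E_{\rm all}f(L)=e^{-nI(z+\delta)+o(n)}$. We claim that
\begin{equation}\label{eq:near}
\E_{\rm near}f(L)\le e^{kn\eta_M}\E_{\rm all}f(L)+Ce^{-n(I(z)+1)}.
\end{equation}
The two processes differ by independent caps with $h>M$. Adding these caps to the smaller process multiplies $V$ by some $q\le1$, and $f(L)$ by a factor in $[q^k,q^{-b}]$. The last term in \eqref{eq:near} accounts for the failure of $G_D$ in the smaller process. For $\delta>0$, the claim follows from $\E[q^k]\ge e^{-kn\eta_M}$ in Lemma~\ref{lem:remote}(ii). For $\delta<0$, the smaller process is the one under $\E_{\rm all}$. We can thus replace $y$ by a uniform point of $H$, as in Step 1, and use the bound on $q^{-b}$ in the same lemma.

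Now $\E^y[f(L)e^{\delta N_M}]=\exp(nA(M)(e^\delta-1))\,\E_{\rm near}f(L)$. Apply Jensen's inequality under the law tilted by $f(L)$. With \eqref{eq:count} and \eqref{eq:near}, it gives
\[
-\delta\,\frac{\E^yf'(L)}{\E^yf(L)}\le I(z)-I(z+\delta)+2M\delta^2+C\eta_M+o(1).
\]
Divide by $|\delta|$, and let $n\to\infty$ and then $M\to\infty$. The two signs of $\delta$ show that the ratio tends to $I'(z)=\alpha-1$.
\end{proof}

Define a measure $\Pi$ on $(0,\infty)$ by
\[
\int\psi\,d\Pi:=\E\int_\cU\frac{\psi(V(y))}{V(y)}\,\sigma(dy)=e^{-\lambda}\,\E^y\Big[\frac{\psi(V)}V\Big].
\]
Outside $\mathcal B$, the integral over $\cU$ equals $\sum_H\psi(\sigma(H))$, summed over the holes. We have $\int t\,\Pi(dt)=e^{-\lambda}$. In the critical window, Lemma~\ref{lem:moments} reads
\begin{equation}\label{eq:Pimoments}
\int t^m\,\Pi(dt)=v^me^{n(\xi+\Lambda(m))+o(n)},\qquad m>0.
\end{equation}

\begin{prop}\label{prop:power}
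If $\xi_d\to\Xi(\alpha)$ with $\alpha>0$, there is $a_d=ve^{n\Lambda'(\alpha)+o(n)}=e^{-\lambda-nI_\alpha+o(n)}$ such that
\[
\int\psi(t/a_d)\,\Pi(dt)\longrightarrow\int_0^\infty\psi(t)\,\alpha t^{-\alpha-1}\,dt
\]
whenever $\psi$ is continuous almost everywhere and $|\psi(t)|\le C\min(t^{\alpha+\delta},t^{\alpha-\delta})$ for some $\delta>0$.
\end{prop}

\begin{proof}
Choose $k,b$ as in Lemma~\ref{lem:ratio}. The function $a\mapsto a^{-1}e^{-\lambda}\E^yf_0(\log(V/a))$ is continuous. For $m$ near $\alpha$, its value at $ve^{n\Lambda'(m)}$ is $e^{n(\Xi(\alpha)-\Xi(m))+o(n)}$. So it takes the value $\alpha\int f_0(t)e^{(1-\alpha)t}dt$ at some $a_d$ of the stated form. Put $\nu_d:=a_d^{-1}e^{-\lambda}\,\PP^y(\log(V/a_d)\in\cdot\,)$. We claim that for each $\delta>0$ and all large $d$,
\begin{equation}\label{eq:potter}
\nu_d([t,t+1])\le Ce^{(1-\alpha)t+\delta|t|},\qquad t\in\R.
\end{equation}
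Lemma~\ref{lem:ratio} holds along every admissible sequence $a$, hence locally uniformly in $z$. Thus the logarithmic derivative of $t\mapsto\int f_0(s-t)\,\nu_d(ds)$ is within $\delta$ of $1-\alpha$ for $|t|\le cn$. This gives \eqref{eq:potter} in that range. For $|t|>cn$, it follows from $\int e^{(\alpha-1)s}\nu_d(ds)=e^{o(n)}$, which is \eqref{eq:Pimoments} with $m=\alpha$.

Let $\chi\in C^1_c(\R)$. Apply Lemma~\ref{lem:ratio} to $f_0$ and to $f_0$ plus a small multiple of $\chi$. It shows that every vague limit point $\nu_\infty$ of $(\nu_d)$ satisfies $\int\chi'\,d\nu_\infty=(\alpha-1)\int\chi\,d\nu_\infty$. So $\nu_\infty$ is a multiple of $e^{(1-\alpha)t}dt$. By \eqref{eq:potter} and the choice of $a_d$, the multiple is $\alpha$. Finally, $\int\psi(t/a_d)\,\Pi(dt)=\int\psi(e^s)e^{-s}\,\nu_d(ds)$, and \eqref{eq:potter} justifies passing to the limit.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:holes}}

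It remains to show that different holes are almost independent. Let $\psi:[0,\infty)\to\R$ be Lipschitz and eventually constant, with $\psi(0)=0$. Put
\[
\bar\psi(t):=\sup_{0\le q<1}\frac{|\psi(t)-\psi(qt)|}{1-q}.
\]
Then $|\psi(t)|\le\bar\psi(t)\le C\min(t,1)$, and $\bar\psi$ vanishes near $0$ if $\psi$ does.

\begin{lemma}\label{lem:decouple}
In the critical window, let $a\ge e^{-\lambda-Cn}$ and $\mathfrak m:=\int\bar\psi(t/a)\,\Pi(dt)$. Suppose that $\int\psi(t/a)^2\,\Pi(dt)=O(1)$ and $\mathfrak m^2\le p^{c-1}$ for some $c>0$. Then $S:=\sum_H\psi(\sigma(H)/a)$, summed over the holes of $\cU$, satisfies
\[
\E e^{iS}=\exp\Big(\int\big(e^{i\psi(t/a)}-1\big)\,\Pi(dt)\Big)+o(1).
\]
\end{lemma}

\begin{proof}
Fix $y$, and call the centers in $B(y,\theta+r)$ \emph{inner}. They determine $V(y)$ and the event $y\in\cU$. Their mean number is at most $\lambda e^{\sqrt n}$ by \eqref{eq:rho}. So, under $\PP$ and under $\PP^y$, there are at most $3\lambda e^{\sqrt n}=p^{-o(1)}$ of them outside a negligible event.

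If $\dist(y,z)\ge r_0/3$, then the mean number of inner centers in $B(z,\theta+r)$ is $o(1)$. Indeed, it is zero if $\theta<r_0/10$. Otherwise $\lambda\le n^2$, and the first inequality of \eqref{eq:g}, for the radius $\theta+r$, bounds it by $2\lambda e^{\sqrt n-cnr_0^2}$.

Let $\cU^\circ$ be the part of $\Sp\setminus B(y,r_0/2)$ left uncovered by the caps whose centers are not inner. It is independent of the inner centers, and has the same law under $\PP$ and $\PP^y$. Define $S^\circ$ and $S'$ like $S$, using the holes of $\cU^\circ$ and of $\cU\setminus B(y,r_0/2)$, respectively. By the preceding paragraph, the moment bounds for $W$ in the proof of Lemma~\ref{lem:isolation} remain valid outside $B(y,r_0/3)$ when the inner centers are deleted. Hence, outside a negligible event, $\cU^\circ$ avoids $B(y,r_0)$ and contains no pair at distance in $[r,r_0]$. In that case the inner caps shrink the holes of $\cU^\circ$ without splitting them. With $V^\circ(z):=\sigma(\cU^\circ\cap B(z,r))$, we get
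\[
|S'-S^\circ|\le\sum_{X\text{ inner}}\int_{B(X,\theta)\setminus B(y,r_0)}\one\{z\in\cU^\circ\}\frac{\bar\psi(V^\circ(z)/a)}{V^\circ(z)}\,\sigma(dz).
\]
The integrand has mean at most $2\mathfrak m$, because it agrees with its analogue for $\cU$ on an independent event of probability $1-o(1)$. Consequently, if there are at most $3\lambda e^{\sqrt n}$ inner centers and $\tau\in[0,1]$, then
\begin{equation}\label{eq:cond}
\big|\E[e^{i\tau S'}\mid\text{inner centers}]-\E e^{i\tau S^\circ}\big|\le p^{1-o(1)}\mathfrak m+\text{negligible}.
\end{equation}

By Lemma~\ref{lem:isolation}(ii), outside negligible events we have $S=S'$ under $\PP$, and $S=\psi(V/a)+S'$ under $\PP^y$. Negligible errors remain negligible when multiplied by $e^{-\lambda}/a$. Put $\chi(\tau):=\E e^{i\tau S}$ and $\Psi(\tau):=\int(e^{i\tau\psi(t/a)}-1)\,\Pi(dt)$. Writing the sum over holes as an integral over $\cU$ and using \eqref{eq:cond} twice, we find
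\begin{align*}
\chi'(\tau)&=ie^{-\lambda}\,\E^y\Big[\frac{\psi(V/a)}Ve^{i\tau\psi(V/a)}e^{i\tau S'}\Big]+o(1)\\
&=\Psi'(\tau)\chi(\tau)+O\big(p^{1-o(1)}\mathfrak m^2\big)+o(1),
\end{align*}
uniformly in $\tau\in[0,1]$. The real part of $\Psi$ is bounded by assumption. Hence $(\chi e^{-\Psi})'=o(1)$, which proves the lemma.
\end{proof}

To return to a fixed number of caps in the critical window, we use the Poisson process with mean $N-n\sqrt N$. Its density is $\lambda-O(p^{1/2-o(1)})$, so $\xi$ is unchanged, and $\E[U_N]=(1-p)^N=(1+O(p^{1/2-o(1)}))\E[U]$. With probability tending to one, $\cU_N$ arises from $\cU$ by adding at most $2n\sqrt N$ independent caps. On this event, for every hole $H$ of $\cU$,
\begin{equation}\label{eq:depoisson}
\E[\sigma(H\setminus\cU_N)\mid\cX]\le p^{1/2-o(1)}\sigma(H).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:holes}]
Outside $\mathcal B$, the holes of $\cU_N$ in this coupling are the nonempty sets $H\cap\cU_N$. By \eqref{eq:depoisson}, it is therefore enough to treat the Poisson model. Part (a) is then Lemma~\ref{lem:isolation}(ii).

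For (b), apply Lemma~\ref{lem:decouple} with $a=a_d$ and $\psi$ vanishing near $0$. By Proposition~\ref{prop:power}, $\mathfrak m=O(1)$ and $\E e^{iS}\to\exp\int(e^{i\psi(t)}-1)\alpha t^{-\alpha-1}dt$. This is the characteristic functional of the asserted limit.

For (c), take $a=e^{-\lambda}$ and $\psi(t)=\tau\min(t,1)$ with $\tau\in\R$. Then $\int(t/a)\,\Pi(dt)=1$, so $\mathfrak m=O(1)$. Since $\xi>\Xi(1)=\Lambda'(1)$, formula \eqref{eq:Pimoments} gives
\[
\int(t/a)^m\,\Pi(dt)=e^{n(\Lambda(m)-(m-1)\xi)+o(n)}\to0
\]
for some $m\in(1,2)$. As $|e^{i\psi(t)}-1-i\tau t|\le Ct^m$, Lemma~\ref{lem:decouple} shows that $\sum_H\min(\sigma(H)/a,1)\to1$ in probability. By (b) and $a_d=o(a)$, also $\sigma(H_1)/a\to0$ in probability. This proves (c).

If $\alpha<1$, Proposition~\ref{prop:power} and Lemma~\ref{lem:isolation}(ii) show that the holes with $\sigma(H)\le\delta a_d$ have expected total volume at most $(C\delta^{1-\alpha}+o(1))a_d$. Together with (b), this gives joint convergence of $(\sigma(H_j)/a_d)_j$ and $U/a_d$ to the ranked Poisson points and their sum. The sum is almost surely positive and finite, and (d) follows.
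\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For small $c_0$ we have $p\le e^{-d}$ and may take $\theta_0=\pi/4$.

\emph{Part} (b). Apply Lemma~\ref{lem:decouple} with $a=a_d$ and $\psi(t)=\tau\min(t,K)$, $K\ge1$. If $\alpha<1$, then $\mathfrak m=O(1)$. If $\alpha\ge1$, then $\mathfrak m\le Ce^{-\lambda}/a_d=e^{nI_\alpha+o(n)}$, which is admissible by \eqref{eq:Ibound}. Put $\beta_d:=\int\min(t/a_d,1)\,\Pi(dt)$. Proposition~\ref{prop:power} gives
\[
\E e^{i(S-\tau\beta_d)}\longrightarrow\exp\int_0^\infty\big(e^{i\tau\min(t,K)}-1-i\tau\min(t,1)\big)\,\alpha t^{-\alpha-1}\,dt.
\]
By the proof of Theorem~\ref{thm:holes}(b), $\PP(S\ne\tau U/a_d)\le K^{-\alpha}+o(1)$. Letting $K\to\infty$, we see that $U/a_d-\beta_d$ has the required stable limit. By Proposition~\ref{prop:power}, $\beta_d$ converges if $\alpha<1$, and $\E[U]/a_d-\beta_d$ converges if $\alpha>1$.

Finally, \eqref{eq:depoisson} gives $(U-U_N)/a_d\to0$ in probability. For $\alpha<1$ this holds because $U/a_d$ is tight. For $\alpha\ge1$ it holds because $p^{1/2-o(1)}e^{-\lambda}=o(a_d)$, which also allows us to replace $\E[U]$ by $\E[U_N]$.

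\emph{Part} (a). Now let $\cX$ have mean $N$. Put
\[
F:=e^\lambda U+p\,\#\cX,\qquad\varsigma^2:=\var(F)=\int(e^{\lambda g}-1-\lambda g)\,d\sigma,\qquad Q:=\int_{B(y,2\theta)}e^{\lambda g}\,d\sigma.
\]
Since $\int g\,d\sigma=p$ and $\sigma(B(y,2\theta))\le2^np$, the Cauchy--Schwarz inequality gives $\varsigma^2\ge2^{-n-1}p$. Hence $p\le Q\le C(\varsigma^2+2^np)\le C^n\varsigma^2$. Moreover,
\begin{equation}\label{eq:Q}
c^n\le\frac Q{p+e^\lambda v\,\one\{\lambda\ge n\}}\le C^n.
\end{equation}
This is clear for $\lambda<n$. For $\lambda\ge n$, the upper bound is \eqref{eq:pair}. For the lower bound, a cap moved through a distance $t\le\sqrt n\ell$ sweeps on average at most $t(n\varrho_0/\ell)\E|u_1|\le2n$ centers, so $\lambda(1-g)\le2n$ on $B(y,\sqrt n\ell)$.

We first reduce the claim to $F$. The sequence $\Delta_k:=U_k/(1-p)^k-1$ is a martingale. With $x=p(g-p)/(1-p)^2$, which has integral zero, we have uniformly for $|k-N|\le n\sqrt N$
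\[
\E[\Delta_k^2]=\int\big((1+x)^k-1-kx\big)\,d\sigma=\varsigma^2+O\big(p^{1/2-o(1)}Q\big)=(1+o(1))\varsigma^2,
\]
if $c_0$ is small. Therefore $\E[(\Delta_k-\Delta_N)^2]=o(\varsigma^2)$. Realize $\cX$ as $\{X_1,\ldots,X_k\}$ with an independent Poisson number $k$. Then $e^\lambda(1-p)^k=1-p(k-N)+O_\PP(\lambda p)$, and $\lambda p=o(\varsigma)$. It follows that $F-\E F=\Delta_N+o_\PP(\varsigma)$. So it suffices to prove that $(F-\E F)/\varsigma\tod\mathcal N(0,1)$.

Let $Y$ be the uncovered volume in a fixed cap of radius $\theta$. We claim that
\begin{equation}\label{eq:third}
\E[Y^3]\le C^np\,e^{-3\lambda}Q^2.
\end{equation}
For $\lambda<n$ this follows from $Y\le p$. Otherwise, label three points of the cap so that their distances satisfy $t_{12}\le t_{23}\le t_{13}=s\sqrt n\ell$, and note that $t_{23}\ge t_{13}/2$. If $s>2\eps^{-2}$, then by \eqref{eq:g2} all three are uncovered with probability at most $C^ne^{-3\lambda}e^{\lambda g(t_{12})}$. These triples contribute at most $C^np^2e^{-3\lambda}Q$. If $s\le2\eps^{-2}$, the probability is at most $C^ne^{-\lambda-cn\sqrt s}$, and the contribution is at most $C^npe^{-\lambda}v^2$. With \eqref{eq:Q}, this proves \eqref{eq:third}.

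Split $F$ over the Voronoi cells of a maximal $\theta$-separated subset of $\Sp$. There are at most $2^n/p$ cells, each lies in a cap of radius $\theta$, and the summands have a dependency graph of degree at most $9^n$. By Proposition~\ref{prop:CS} and \eqref{eq:third}, the Kolmogorov distance between $(F-\E F)/\varsigma$ and $\mathcal N(0,1)$ is at most
\[
C^n\,\frac{Q^2+\lambda^3p^2}{\varsigma^3}\le C^n\big(\sqrt Q+\lambda^3\sqrt p\big).
\]
All constants so far are absolute. By \eqref{eq:v}, \eqref{eq:Q} and the monotonicity of $e^x/x$ for $x\ge1$, there is an absolute $\xi^*>\Xi(2)$ such that this bound tends to zero whenever $\xi>\xi^*$ and $c_0$ is small.

There remains the range $\Xi(2)<\xi\le\xi^*$. By \eqref{eq:Pimoments},
\[
\int_{B(y,r)}e^{\lambda g}\,d\sigma=e^{2\lambda}\int t^2\,\Pi(dt)=e^{n(\Lambda(2)-\xi)+o(n)}.
\]
By \eqref{eq:pair}, this differs from $\varsigma^2$ by $O(C^n\lambda p)$ and a negligible term. If $c_0$ is small in terms of $\xi^*$, then $a:=e^{-\lambda}\varsigma$ therefore satisfies $\int(t/a)^2\,\Pi(dt)\to1$, and $\varsigma^2\ge\sqrt p$. Since $\xi>2\Lambda'(2)-\Lambda(2)$, there is $m\in(2,3)$ with
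\[
\int(t/a)^m\,\Pi(dt)=\exp\Big(n\big(\xi+\Lambda(m)-\tfrac m2(\xi+\Lambda(2))\big)+o(n)\Big)\to0.
\]
In particular, no hole has volume above $a$, with probability tending to one. Apply Lemma~\ref{lem:decouple} to $\psi(t)=\tau\min(t,1)$, for which $\mathfrak m\le C/\varsigma$. As $|e^{i\psi(t)}-1-i\tau t+\tau^2t^2/2|\le Ct^m$, we obtain $(U-e^{-\lambda})/a\tod\mathcal N(0,1)$. Since $\var(p\,\#\cX)=\lambda p=o(\varsigma^2)$, this proves (a).

\emph{Part} (c). By monotonicity, we may assume that $\xi$ is finite and use the Poisson process with mean $N-n\sqrt N$. Let $\omega\in\Sp$ be uniform and independent of $\cX$. Outside $\mathcal B$, the closure of a given hole avoids $\omega^\perp$ with conditional probability $1-o(1)$, because $r\sqrt n\to0$. It then contains a local minimum $z$ of $|\ip\omega\cdot|$ on $\overline{\cU}\setminus\omega^\perp$.

At least $n$ cap boundaries pass through $z$. Otherwise some great circle through $z$ would be tangent to all of them. Its other points near $z$ would be uncovered, and $|\ip\omega\cdot|$ would decrease along it in one direction. Almost surely, exactly $n$ boundaries meet at $z$, with linearly independent directions $u^{(1)},\ldots,u^{(n)}$. The negative gradient of $|\ip\omega\cdot|$ lies in their positive hull. For generic directions, exactly one of their $2^n$ sign changes has this property. By the Mecke and coarea formulas, the expected number of such points $z$ is at most
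\[
|\Sp|\,e^{-\lambda}\,\frac{(n\varrho_0/\ell)^n}{2^n\,n!}\,\E\big|\det(u^{(1)},\ldots,u^{(n)})\big|\le\exp\Big(n\big(\xi-\log2+\tfrac12\big)+o(n)\Big),
\]
where the directions are independent and uniform, so that $\E[\det^2]=n!/n^n$. The right-hand side tends to zero. This completes the proof.
\end{proof}

\end{document}
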